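# Tight Variance-Dependent Regret in Multi-Armed Bandits without Stochastic Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $K$-armed bandits in which arm $i$ has a known variance parameter $\sigma_i^2$. The regret bound $C\sqrt{T\sum_i\sigma_i^2}+\sum_i\Delta_i$ was recently stated for i.i.d. sub-Gaussian rewards. We prove it for unbounded rewards chosen by an adaptive adversary, assuming only a second-moment bound around an unknown center. We then let the adversary spread a total variance $T\sigma_i^2$ over the rounds in any way. The leading term is unchanged, and the additive term gains a factor $\log\log T$, which we show to be necessary. For bounded rewards and long horizons, the minimax regret is $\Theta(\sqrt{T\sum_i\sigma_i^2}+K\log\log T)$.

## 1 Introduction

In a multi-armed bandit problem, a learner plays one of $K$ arms in each of $T$ rounds and sees only the reward of that arm. Its regret is the expected reward lost relative to the best fixed arm.

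Arms can differ greatly in how noisy they are. The main theorem of *Tight Regret Bounds in Multi-Armed Bandits with Heterogeneous Variances* [1] states the bound
$$R_T\le C\sqrt{T\sum_{i=1}^K\sigma_i^2}+\sum_{i=1}^K\Delta_i \tag{1}$$
for i.i.d. $\sigma_i$-sub-Gaussian rewards with known $\sigma_i$ and gaps $\Delta_i$.

Much real variability is not i.i.d. noise. The revenue of an advertisement drifts, arrives in bursts, and reacts to how often the advertisement was shown. Adversarial algorithms tolerate these effects, but their variance-dependent bounds lose logarithmic factors and require bounded rewards. We show that when the $\sigma_i$ are known, the leading term of (1) needs neither independence, nor stationarity, nor light tails.

**Our Contribution.** All our upper bounds hold against adaptive adversaries.

- We prove (1) whenever, in each round, arm $i$ has conditional second moment at most $\sigma_i^2$ around some unknown constant, its *center* (Theorem 2(a)). This contains the setting of [1].
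- If only the sum of these moments over the rounds is bounded, by $T\sigma_i^2$, we prove (1) with the additive term multiplied by $2+3\log\log T$ (Theorem 2(b)).
- Both terms of the latter bound are optimal up to constants (Theorem 3).
- If the centers are known, the regret is at most $6\sqrt{T\sum_i\sigma_i^2}$, with no additive term (Theorem 1).

**Related Works.** Write $Q=T\sum_i\sigma_i^2$. Hazan and Kale [2] initiated the study of adversarial bandit bounds in terms of the quadratic variation $Q$. The closest work is that of Bubeck, Cohen and Li [3], who obtained $O(\sqrt{Q\log K}+K\log^2T)$ for fixed sequences in $[-1,1]^K$. Nguyen, Ito, Komiyama and Mehta [4] reached the same leading term without knowing $Q$. On such sequences our bound is $O(\sqrt Q+K\log\log T)$. Like [1], and unlike [3, 4], we are given a variance bound for each arm.

Cesa-Bianchi and Shamir [5] use known centers and arm-dependent ranges, also with a factor $\sqrt{\log K}$. Heavy tails have been treated under a single moment bound common to all arms and rounds, in both the stochastic [6] and adversarial [7] settings.

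Several of our ingredients come from earlier work. The base update is a form of mirror descent with the $1/2$-Tsallis entropy [8, 9], and it uses reward predictions as in [10]. Wei and Luo [11] predict by the last observation, and [2] learns centers by forced sampling. Making an extreme sampling probability produce a negative regret term is the idea behind the increasing learning rates of [12]. We add an update that slows down at both running extremes, a separate prediction for each scale of sampling probability, and an optimistic default prediction that needs only $O(\log\log T)$ samples.

## 2 Preliminary

Let $K\ge2$, $T\ge3$ and $Q=T\sum_i\sigma_i^2>0$. In round $t$ the environment draws $r_t\in\mathbb R^K$, and the learner plays $A_t$ and observes $r_{t,A_t}$. Let $\mathcal F_t$ contain everything that has happened through round $t$. The law of $r_t$ may depend arbitrarily on $\mathcal F_{t-1}$. The random coins that the learner uses in round $t$ are independent of $(\mathcal F_{t-1},r_t)$. The (pseudo-)regret is
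$$R_T=\max_jR_T(j),\qquad R_T(j)=\mathbb E\sum_{t=1}^T(r_{t,j}-r_{t,A_t}).$$

For deterministic centers $\mu_1,\dots,\mu_K$, put $\xi_{t,i}=r_{t,i}-\mu_i$ and $v_{t,i}=\mathbb E[\xi_{t,i}^2\mid\mathcal F_{t-1}]$. We consider a per-round condition and a weaker total condition, each holding almost surely:
$$v_{t,i}\le\sigma_i^2\quad\text{for all }t,i; \tag{P}$$
$$\sum_{t=1}^Tv_{t,i}\le T\sigma_i^2\quad\text{for all }i. \tag{T}$$
The deviations $\xi_{t,i}$ need not have mean zero. Condition (P) covers i.i.d. rewards with variances at most $\sigma_i^2$. Condition (T) also covers every fixed sequence whose empirical variances are at most $\sigma_i^2$.

Fix a comparator $j$. Let $\Delta_i\ge0$ be constants such that $\mathbb E[r_{t,j}-r_{t,i}\mid\mathcal F_{t-1}]\le\Delta_i$ almost surely for all $t$. For i.i.d. rewards and an optimal $j$, these are the usual gaps. The learner knows $T$ and the $\sigma_i$, but not the $\Delta_i$. The letter $C$ denotes universal constants, and $x^\pm=\max(\pm x,0)$.

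The algorithm of [1] maximizes the index $\hat\mu_i+\sigma_i\sqrt{(4/n_i)\log_+(T/(Kn_i))}$, where $n_i$ counts pulls. This index does not achieve (1) for all variance profiles. Let $T=Kn$ with $n\ge K$, let arm 1 be $N(n^{-1/2},1)$, and let the other arms always pay $0$. With probability $\Phi(-1)$, the first $n$ samples of arm 1 have a negative average, and the arm is then played at most $n$ times. The regret is therefore $\Omega(\sqrt{KT})$, while (1) is $O(\sqrt T)$. We use no result of [1].

## 3 Main Results

### 3.1 Minimax Regret with Known Centers

Mirror descent incurs an error that depends on the sampling probability of an arm at the moments when that arm is noisy. An adaptive adversary can save its variance for the moments when this probability is most extreme. We build a reserve against this into the update.

Fix parameters $b_i,B_i>0$ and let $\pi_i=b_i/B_i$. Each arm has a weight $w_i>0$ with running minimum $l_i$ and running maximum $h_i$, all initially $1$. Define
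$$F_i(u)=b_i\big(u+(l_i\wedge u)+(h_i\vee u)\big),\qquad G_i(u)=B_i\Big(\frac1u+\frac1{l_i\wedge u}+\frac1{h_i\vee u}\Big).$$
To *move arm $i$ to $u$* means to set $w_i\leftarrow u$, $l_i\leftarrow l_i\wedge u$ and $h_i\leftarrow h_i\vee u$. This leaves the values $F_i(u)$ and $G_i(u)$ unchanged.

---

**Algorithm 1** (one round)

**Input:** bounded continuous prediction functions $m_i:(0,\infty)\to\mathbb R$.

1. Find $u_1,\dots,u_K>0$ and $\theta\in\mathbb R$ with
$$G_i(u_i)=G_i(w_i)-m_i(u_i)+\theta\ \text{ for all }i,\qquad\sum_i\pi_iu_i^2=1.$$
Move each arm $i$ to $u_i$.
2. Draw $A$ with probabilities $p_i=\pi_iu_i^2$. Observe its reward $r$ and set $z=r-m_A(u_A)$.
3. If $z\ge0$, move $A$ to the solution of $F_A(u)=F_A(w_A)+z$. Otherwise, move it to the solution of $G_A(u)=G_A(w_A)-z/p_A$.

---

Lemma 4 shows that these steps are well defined.

**Theorem 1 (Known centers).** *Assume (T), and let $b_iB_i\ge T\sigma_i^2$ for all $i$. Running Algorithm 1 in every round with $m_i\equiv\mu_i$ gives*
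$$R_T(j)\le3\Big(B_j+\sum_ib_i\Big)\quad\text{for every }j.$$
*If all $\sigma_i>0$, the choice $B_i=\sqrt Q$, $b_i=T\sigma_i^2/\sqrt Q$ gives $R_T\le6\sqrt{T\sum_i\sigma_i^2}$.*

Unequal $B_i$ favor chosen arms. For rewards in $[0,1]$, take $\mu_i=1/2$ and $b_i=T/(4B_i)$. Then $R_T(j)\le5B_j$ whenever $B_j\ge\max\{\sqrt T,\sum_{i\ne j}T/B_i\}$. In this range, Lattimore's stochastic Pareto frontier [13] is thus attained against adaptive adversaries with no logarithmic loss.

**Proof sketch.** We track the potential $\sum_iF_i(w_i)+G_j(w_j)$. Its expected increment is at most the learner's reward minus the comparator's, plus second-order errors. However the variance is scheduled, the errors add up to at most $\sum_ib_ih_i+B_j/l_j$ in expectation. The final potential contains these same terms, so they cancel. Appendices A and B give the full proof.

### 3.2 Minimax Regret when the Centers are Unknown

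The last observation of an arm can be a poor prediction. The adversary may distort an arm while it is sampled often, and then drive its probability down so that the error persists. We therefore reuse an observation only at comparable sampling probabilities. At a scale not yet sampled, we use an optimistic default $U_i$.

Set
$$Q_i=T\sigma_i^2+\frac QK,\qquad\pi_i=\frac{Q_i}{2Q},\qquad B_i=B=33\sqrt Q,\qquad b_i=B\pi_i. \tag{2}$$
Each arm has a table of cells indexed by $d\in\mathbb Z$, initially empty. Let $m_i(2^d)$ be the content of cell $d$, or $U_i$ if that cell is empty. Extend $m_i$ linearly to each interval $[2^d,2^{d+1}]$.

---

**Algorithm 2**

1. In each of the first $K$ rounds, play an arm drawn uniformly from those not yet played. Let $Y_{i,0}$ be the reward seen from arm $i$.
2. In each later round, unless the rule below forces a pull, run one round of Algorithm 1. If it plays arm $i$ with $u_i\in[2^d,2^{d+1})$, write the reward into cells $d$ and $d+1$ of that arm.

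*Rule (a).* No pull is forced. Until Algorithm 1 has played arm $i$, set $U_i=Y_{i,0}+b_i$. Let $Y_{i,1}$ be the first reward it sees from that arm. From then on, set
$$U_i=\max(Y_{i,0},Y_{i,1})+b_i(2T\pi_i)^{-1/3}.$$

*Rule (b).* Let $\varepsilon_k=\exp(-(3/2)^k)$. Suppose arm $i$ has had $k$ forced pulls, with rewards $Y_{i,1},\dots,Y_{i,k}$. Force a pull of it with probability $\pi_i\varepsilon_{k+1}^2$, using disjoint events for different arms. With $Y_{i,-1}=Y_{i,0}$, set
$$U_i=\max(Y_{i,k-1},Y_{i,k})+2^{-k}b_i.$$

---

**Theorem 2 (Main theorem).** *There is a universal constant $C$ such that the following hold for all centers and every comparator $j$.*

*(a) Under (P), Algorithm 2 with rule (a) satisfies*
$$R_T(j)\le C\sqrt{T\sum_{i=1}^K\sigma_i^2}+\sum_{i=1}^K\Delta_i.$$

*(b) Under (T), Algorithm 2 with rule (b) satisfies*
$$R_T(j)\le C\sqrt{T\sum_{i=1}^K\sigma_i^2}+(2+3\log\log T)\sum_{i=1}^K\Delta_i.$$

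Part (a) is the bound (1), with the same additive term. We have not optimized $C$, and we make no claim about the running time of Algorithm 2.

**Proof sketch.** Each stored observation is read at most twice, at a weight within a factor $4$ of the weight at which it was collected. The reserve of Theorem 1 therefore absorbs its error. A default that is too high is charged at most once per scale. A default that is too low is charged every round, but it requires two low samples in a row. Under rule (b), the probabilities of these two events multiply, which lets the forcing rates decay doubly exponentially. Appendix C gives the full proof.

## 4 Lower Bounds

The factor $\log\log T$ separating the two parts of Theorem 2 cannot be removed.

**Theorem 3.** *Let $T\ge K$, $\log T\ge(\log K)^2$, and $T^{-1/2}\le\sigma_i\le1$ for all $i$. For every policy that is not given the centers, there is an environment satisfying (T), with independent rewards in $[-1,1]$, such that*
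$$R_T\ge\max\Big\{\frac1{100}\sqrt{T\sum_i\sigma_i^2},\ \frac1{16}K\log\log T\Big\}.$$
*Together with Theorem 2(b), the minimax regret under (T) for rewards in $[-1,1]$ is therefore*
$$\Theta\Big(\sqrt{T\sum_i\sigma_i^2}+K\log\log T\Big).$$

The first term follows from the standard two-environment argument [14, Chapter 15], weighted by variances as in [1]. The second term is new. At a constant total cost in variance, a good arm can look bad in round $t$ with probability of order $t^{-2}$. The learner must therefore return to an arm that looks bad, and its return times can grow at most doubly exponentially. Appendix D gives the proof.

## 5 Conclusion

With a known variance bound for each arm, the rate $\sqrt{T\sum_i\sigma_i^2}$ follows from second moments alone, even against an adaptive adversary. If the adversary can also choose when to spend its variance, learning the centers costs order $\log\log T$ pulls per arm. Determining the best constants and finding an efficient implementation of Algorithm 2 remain open.

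## References

[1] *Tight Regret Bounds in Multi-Armed Bandits with Heterogeneous Variances.* Manuscript.

[2] E. Hazan, S. Kale. Better algorithms for benign bandits. JMLR, 2011.

[3] S. Bubeck, M. B. Cohen, Y. Li. Sparsity, variance and curvature in multi-armed bandits. ALT, 2018.

[4] Q. Nguyen, S. Ito, J. Komiyama, N. A. Mehta. Data-dependent bounds with $T$-optimal best-of-both-worlds guarantees in multi-armed bandits using stability-penalty matching. COLT, 2025.

[5] N. Cesa-Bianchi, O. Shamir. Bandit regret scaling with the effective loss range. ALT, 2018.

[6] L. Wei, V. Srivastava. Minimax policy for heavy-tailed bandits. arXiv:2007.10493.

[7] J. Huang, Y. Dai, L. Huang. Adaptive best-of-both-worlds algorithm for heavy-tailed multi-armed bandits. ICML, 2022.

[8] J.-Y. Audibert, S. Bubeck. Minimax policies for adversarial and stochastic bandits. COLT, 2009.

[9] J. Zimmert, Y. Seldin. Tsallis-INF: an optimal algorithm for stochastic and adversarial bandits. JMLR, 2021.

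[10] A. Rakhlin, K. Sridharan. Online learning with predictable sequences. COLT, 2013.

[11] C.-Y. Wei, H. Luo. More adaptive algorithms for adversarial bandits. COLT, 2018.

[12] A. Agarwal, H. Luo, B. Neyshabur, R. E. Schapire. Corralling a band of bandit algorithms. COLT, 2017.

[13] T. Lattimore. The Pareto regret frontier for bandits. NeurIPS, 2015.

[14] T. Lattimore, C. Szepesvári. *Bandit Algorithms.* Cambridge University Press, 2020.

## A Key Lemmas

For $c>0$ and $x\ge0$, let $\phi_c(x)=x^2/(c+x)$. This function is increasing, and
$$\phi_c(x)\le\min\{x,\ x^2/c,\ x^{3/2}/\sqrt c\},\qquad\phi_c(x+y)\le2\phi_c(x)+2\phi_c(y). \tag{3}$$

**Lemma 4 (Existence).** *Steps 1 and 3 of Algorithm 1 have solutions.*

**Proof.** The function $g_i(u)=G_i(u)-G_i(w_i)+m_i(u)$ is continuous. As $u\to0$, it tends to $+\infty$ and is $O(1/u)$. Hence
$$p\mapsto\sum_i\int_0^{p_i}g_i\big(\sqrt{s/\pi_i}\big)\,ds$$
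is continuous on the probability simplex. Take its lexicographically smallest maximizer, which is a measurable choice. The $i$-th partial derivative tends to $+\infty$ as $p_i\to0$, so the maximizer is interior. All partial derivatives there equal a common value $\theta$, and $u_i=\sqrt{p_i/\pi_i}$ solves Step 1.

For Step 3, $F_i$ and $G_i$ are continuous and strictly monotone, with $F_i(u)\to\infty$ as $u\to\infty$ and $G_i(u)\to\infty$ as $u\to0$. $\square$

**Lemma 5 (One round).** *Let $\Psi=\sum_iF_i(w_i)+G_j(w_j)$. Write $m_i=m_i(u_i)$ and $c=b_Au_A$. A round of Algorithm 1 increases $\Psi$ by at most*
$$\langle p,m\rangle-m_j+z+\phi_c(z^-)+\frac{\mathbf 1\{A=j\}}{p_j}\big(\phi_c(z^+)-z\big).$$

**Proof.** Let $\nu_i(s)=1$ on $[l_i,h_i]$ and $\nu_i(s)=2$ elsewhere. Except at $l_i$ and $h_i$,
$$F_i'(s)=b_i\nu_i(s),\qquad G_i'(s)=-\frac{B_i\nu_i(s)}{s^2},\qquad\text{so}\quad F_i'(s)=-\pi_is^2G_i'(s). \tag{4}$$

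Consider Step 1. Whether $u_i$ is above or below $w_i$, (4) gives
$$F_i(u_i)-F_i(w_i)\le\pi_iu_i^2\big(G_i(w_i)-G_i(u_i)\big)=p_i(m_i-\theta).$$
Since $G_j$ changes by $\theta-m_j$, this step increases $\Psi$ by at most $\langle p,m\rangle-m_j$.

Consider Step 3. Drop the index $A$, and let $w=u_A$ be the starting weight, so that $p=\pi w^2$ and $c=bw$. Note that
$$\int_0^x(1+\zeta/c)^{-2}\,d\zeta=x-\phi_c(x).$$

If $z\ge0$, parametrize the move by $\zeta=F(s)-F(w)\in[0,z]$. By (4), $\zeta\ge c(s/w-1)$, and
$$-p\,dG=(w/s)^2\,d\zeta\ge(1+\zeta/c)^{-2}\,d\zeta.$$
So $F$ changes by $z$, and $G$ changes by at most $(\phi_c(z)-z)/p$.

If $z<0$, parametrize by $\zeta=p(G(s)-G(w))\in[0,|z|]$. By (4), $\zeta\ge c(w/s-1)$, and
$$-dF=(s/w)^2\,d\zeta\ge(1+\zeta/c)^{-2}\,d\zeta.$$
So $G$ changes by $-z/p$, and $F$ changes by at most $z+\phi_c(|z|)$. $\square$

Call the rounds in which Algorithm 1 is run *main rounds*, and denote their set by $\mathcal T$. We add a subscript $t$ to the quantities of round $t$, and put $c_{t,i}=b_iu_{t,i}$ and $I_{t,i}=\mathbf 1\{t\in\mathcal T,A_t=i\}$. The solution of Step 1 is determined by $\mathcal F_{t-1}$. Whether $t\in\mathcal T$ is determined by the past and the learner's coins. From now on, $l_i$ and $h_i$ denote final values.

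**Lemma 6 (Regret with a reserve).** *If rewards and predictions are integrable, then*
$$\begin{aligned}\mathbb E\sum_{t\in\mathcal T}(r_{t,j}-r_{t,A_t})\le{}&3\Big(B_j+\sum_ib_i\Big)+\sum_i\mathbb E\Big[\sum_tI_{t,i}\,\phi_{c_{t,i}}(z_t^-)-b_ih_i\Big]\\&+\mathbb E\Big[\sum_t\frac{I_{t,j}}{p_{t,j}}\phi_{c_{t,j}}(z_t^+)-\frac{B_j}{l_j}\Big],\end{aligned}$$
*and all the terms are integrable.*

**Proof.** Sum Lemma 5 over $\mathcal T$. Initially $\Psi=3(B_j+\sum_ib_i)$, and at the end $\Psi\ge\sum_ib_ih_i+B_j/l_j$. Since $\phi_c(x)\le x$, every term in Lemma 5 is integrable, and hence so is the final $\Psi$. Averaging over $A_t$ with $r_t$ fixed turns the terms not involving $\phi$ into $\langle p_t,r_t\rangle-r_{t,j}$. Rearranging gives the claim. $\square$

**Lemma 7 (Arbitrary variance schedules).** *If $\sum_tv_{t,i}\le q$ almost surely, then*
$$\mathbb E\sum_tI_{t,i}\frac{\xi_{t,i}^2}{c_{t,i}}\le\frac q{B_i}\,\mathbb E h_i,\qquad\mathbb E\sum_t\frac{I_{t,i}}{p_{t,i}}\frac{\xi_{t,i}^2}{c_{t,i}}\le\frac q{b_i}\,\mathbb E\frac1{l_i}.$$

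**Proof.** The left sides equal $\mathbb E\sum_{t\in\mathcal T}v_{t,i}u_{t,i}/B_i$ and $\mathbb E\sum_{t\in\mathcal T}v_{t,i}/(b_iu_{t,i})$. On every path, $l_i\le u_{t,i}\le h_i$ for all $t\in\mathcal T$. $\square$

## B Proof of Theorem 1

Here $z_t=\xi_{t,A_t}$. Use $\phi_c(x)\le x^2/c$ and Lemma 7 with $q=T\sigma_i^2\le b_iB_i$. Each bracket in Lemma 6 then has nonpositive expectation. $\square$

## C Proof of Theorem 2

If $T\le K$, the regret is at most $\sum_i\Delta_i$, so assume $T>K$. The choices (2) give $\sum_i\pi_i=1$, $\pi_i\ge1/(2K)$ and
$$516\,Q_i\le b_iB,\qquad\pi_iQ_i\le b_i^2/516. \tag{5}$$
The predictions are integrable, because $|m_{t,i}|\le b_i+\max_{s<t}|r_{s,i}|$.

**Step 1: Reduction to the defaults.** Call a main-round pull *new* if one of its two cells is empty. Each arm has at most one new pull in each interval $[2^d,2^{d+1})$. Define the costs of a default that is too high or too low:
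$$H_i^+=\mathbb E\sum_{t\text{ a new pull of }i}\phi_{c_{t,i}}\big((U_{t,i}-\mu_i)^+\big),\qquad H_i^-=\mathbb E\sum_{t>K}(\mu_i-U_{t,i})^+.$$

At a main-round pull of arm $i$, write $z_t=a_t-\lambda_t(U_{t,i}-\mu_i)$. Here $\lambda_t\in[0,1]$ is the interpolation weight of the empty cells, and it vanishes unless the pull is new. By convexity,
$$a_t^2\le2\xi_{t,i}^2+2\sum_s\xi_{s,i}^2.$$
The sum has one term for each nonempty cell of the pull, and $s$ is the round in which that cell was last written.

A pull overwrites both cells that it reads, so each observation appears in these sums at most twice in total. Two pulls sharing a cell have $u_{s,i}\le4u_{t,i}$. Hence, for $\gamma\in\{1,3\}$ and on every path,
$$\sum_tI_{t,i}\,a_t^2u_{t,i}^{-\gamma}\le(2+4\cdot4^3)\sum_tI_{t,i}\,\xi_{t,i}^2u_{t,i}^{-\gamma}=258\sum_tI_{t,i}\,\xi_{t,i}^2u_{t,i}^{-\gamma}. \tag{6}$$
By (3), with $c=c_{t,i}$,
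$$\phi_c(z_t^-)\le\frac{2a_t^2}c+2\cdot\mathbf 1\{t\text{ new}\}\,\phi_c\big((U_{t,i}-\mu_i)^+\big),\qquad\phi_c(z_t^+)\le\frac{2a_t^2}c+2(\mu_i-U_{t,i})^+.$$

Insert these bounds into Lemma 6. Since $1/c\propto u^{-1}$ and $1/(pc)\propto u^{-3}$, we can apply (6) and then Lemma 7 with $q=Q_i$. By (5), the terms involving $a_t^2$ are cancelled by $-b_ih_i$ and $-B/l_j$. What remains is
$$\mathbb E\sum_{t\in\mathcal T}(r_{t,j}-r_{t,A_t})\le6B+2\sum_iH_i^++2H_j^-. \tag{7}$$

Steps 2–4 prove that $H_i^+\le Cb_i$ and $H_i^-\le CB$. We fix an arm and drop its index. For every $x\ge0$ and $0<\varepsilon\le1$, on every path,
$$\sum_{t\text{ new},\ u_t\ge\varepsilon}\phi_{c_t}(x)\le x\big(1+\log_2(1/\varepsilon)\big)+\frac{4x^{3/2}}{\sqrt b}. \tag{8}$$
Indeed, at most $1+\log_2(1/\varepsilon)$ dyadic intervals meet $[\varepsilon,1)$, and each contributes at most $x$. By (3), the interval $[2^d,2^{d+1})$ with $d\ge0$ contributes at most $x^{3/2}/\sqrt{2^db}$.

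Write $\eta_k=|Y_k-\mu|$, with $\eta_k=0$ if $Y_k$ is never collected.

**Step 2: Rule (a).** Let $n=2T\pi\ge1$ and $\beta=bn^{-1/3}$. By (5), $\sigma^2\le b^2/n$. The decision to sample in round $t$ is conditionally independent of $r_t$, so (P) gives $\mathbb E\eta_0^2\le\sigma^2$ and $\mathbb E[\eta_1^2\mid\mathcal F_K]\le\sigma^2$. Thus
$$\mathbb P(\eta_0>y)\le\sigma^2/y^2,\qquad\mathbb P(\eta_0\wedge\eta_1>y)\le\sigma^4/y^4.$$
Integrating these tails,
$$H^-\le T\,\mathbb E\big[(\eta_0-b)^++((\eta_0\wedge\eta_1)-\beta)^+\big]\le T\Big(\frac{\sigma^2}b+\frac{\sigma^4}{3\beta^3}\Big)\le\frac{4Tb}{3n}\le B.$$

The first main-round pull contributes at most $\mathbb E\eta_0+b\le2b$ to $H^+$. After it, $(U-\mu)^+\le x:=\eta_0+\eta_1+\beta$, and $\|x\|_2\le3bn^{-1/3}$. Given the history through that pull, the expected number of later pulls with $u_t<n^{-1/2}$ is at most $T\pi/n\le1$. Each costs at most $x$. Applying (8) to the other new pulls,
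$$H^+\le2b+\Big(2+\tfrac12\log_2n\Big)\mathbb Ex+\frac{4\,\mathbb Ex^{3/2}}{\sqrt b}\le Cb.$$

**Step 3: The initial sample under (T).** Let $\tau$ be the round of the arm's initial pull, which is uniform on $\{1,\dots,K\}$. Given $\mathcal F_{t-1}$ and $\tau\ge t$, the arm is played with probability $\alpha_t=1/(K-t+1)$. Since $\alpha_t$ increases with $t$,
$$\mathbb E\big[\eta_0^2\alpha_\tau^{-1/4}\big]=\mathbb E\sum_{t\le\tau}\alpha_t^{3/4}v_t\le Q_i\,\mathbb E\alpha_\tau^{3/4}.$$
Also $\mathbb E\alpha_\tau^{3/4}=K^{-1}\sum_{s=1}^Ks^{-3/4}\le4K^{-3/4}$. Hölder's inequality gives
$$\mathbb E\eta_0^{3/2}\le\big(\mathbb E[\eta_0^2\alpha_\tau^{-1/4}]\big)^{3/4}\big(\mathbb E\alpha_\tau^{3/4}\big)^{1/4}\le4(Q_i/K)^{3/4}\le b^{3/2}. \tag{9}$$
The last step uses $Q_i/K\le2\pi Q_i\le b^2/258$.

**Step 4: Rule (b).** Let $\tau_0=K$, and let $\tau_k$ be the round of the $k$-th forced pull, or $\infty$ if there is none. Stage $k$ consists of the rounds $\tau_k<t\le\tau_{k+1}\wedge T$. Let $D_k$ be its length. Within stage $k$, the default $U$ is constant and the forcing probability is $\pi\varepsilon_{k+1}^2$. Therefore
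$$\mathbb E[D_k\mid\mathcal F_{\tau_k}]\le\frac1{\pi\varepsilon_{k+1}^2}, \tag{10}$$
$$\mathbb E[\eta_{k+1}^2\mid\mathcal F_{\tau_k}]=\pi\varepsilon_{k+1}^2\,\mathbb E\Big[\sum_{t\in\text{stage }k}v_t\,\Big|\,\mathcal F_{\tau_k}\Big]\le b^2\varepsilon_{k+1}^2. \tag{11}$$
Since $\varepsilon_k\le2^{-k}$, (9) and (11) give $\|\eta_k\|_{3/2}\le2^{-k}b$ for all $k\ge0$.

*Defaults that are too high.* In stage $k$,
$$(U-\mu)^+\le x_k:=\eta_{k-1}+\eta_k+2^{-k}b,\qquad\|x_k\|_{3/2}\le4\cdot2^{-k}b.$$
By (10), given $\mathcal F_{\tau_k}$, the stage has in expectation at most one main-round pull with $u_t<\varepsilon_{k+1}$. Applying (8) to its other new pulls,
$$H^+\le\sum_{k\ge0}\Big[\Big(2+\frac{(3/2)^{k+1}}{\log2}\Big)\mathbb Ex_k+\frac{4\,\mathbb Ex_k^{3/2}}{\sqrt b}\Big]\le Cb.$$

*Defaults that are too low.* In stage $k$,
$$(\mu-U)^+\le y_k:=\big((\eta_{k-1}\wedge\eta_k)-2^{-k}b\big)^+.$$
For $k\le1$ we have $\mathbb Ey_k\le\mathbb E\eta_0\le b$. For $k\ge2$, two applications of Markov's inequality with (11) give
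$$\mathbb P(\eta_{k-1}\wedge\eta_k>y)\le b^4\varepsilon_{k-1}^2\varepsilon_k^2/y^4.$$
Integrating from $2^{-k}b$ yields $\mathbb Ey_k\le8^kb\,\varepsilon_{k-1}^2\varepsilon_k^2$. Moreover,
$$\varepsilon_{k-1}^2\varepsilon_k^2/\varepsilon_{k+1}^2=\exp\big(-\tfrac12(3/2)^{k-1}\big).$$
Since $y_k$ is $\mathcal F_{\tau_k}$-measurable and $b/\pi=B$, (10) gives
$$H^-\le\sum_{k\ge0}\frac{\mathbb Ey_k}{\pi\varepsilon_{k+1}^2}\le B\Big(\varepsilon_1^{-2}+\varepsilon_2^{-2}+\sum_{k\ge2}8^ke^{-(3/2)^{k-1}/2}\Big)\le CB.$$

**Step 5: Conclusion.** By (7) and $\sum_ib_i=B$, the main rounds contribute $O(B)=O(\sqrt Q)$ under either rule. Every other pull of arm $i$ contributes at most $\Delta_i$ in expectation. Under rule (a) there is exactly one such pull per arm, which proves (a).

For rule (b), let $k_T=\lceil\log\log T/\log(3/2)\rceil\ge1$. For $k\ge k_T$ we have $\varepsilon_k\le1/T$. Each arm therefore has, in expectation, at most one forced pull with index $k_T$ or more. Including the initial pull, its expected number of pulls outside $\mathcal T$ is at most $k_T+1\le2+3\log\log T$. This proves (b). $\square$

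## D Proof of Theorem 3

**The term $K\log\log T$.** Write $L=\log\log T$.

Suppose first that $L<4$. Let a uniformly random arm always pay $1$ and the others always pay $0$. On average, at least $(K-1)/2\ge KL/16$ rounds are spent on other arms before it is found. Some fixed choice of that arm therefore gives the bound.

Now let $L\ge4$. In environment $\mathcal E_0$, arm $K$ always pays $0$ and all other arms always pay $-1$. For $i<K$, environment $\mathcal E_i$ changes only arm $i$. Independently in each round $t$, that arm pays $-1$ with probability $1/(8t^2)$ and $+1$ otherwise. With center $\mu_i=1$,
$$\sum_tv_{t,i}=\sum_t\frac1{2t^2}<1\le T\sigma_i^2,$$
so (T) holds. In $\mathcal E_i$, each round spent on another arm costs at least $3/4$.

Fix $i<K$ and fix all the learner's coins. Let $t_1<\dots<t_k$ be the rounds in which it plays arm $i$ in $\mathcal E_0$, and put $t_0=0$ and $t_{k+1}=T+1$. Let $N$ be its expected number of plays of other arms in $\mathcal E_i$, for the same coins. Set $P_m=\prod_{s=1}^m8t_s^2$.

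In $\mathcal E_i$, arm $i$ pays $-1$ in all of the rounds $t_1,\dots,t_m$ with probability $1/P_m$. On that event the learner acts as in $\mathcal E_0$ through round $t_{m+1}-1$. Thus, for $0\le m\le k$,
$$t_{m+1}-t_m-1\le NP_m,\qquad\text{so}\qquad t_{m+1}\le(N+2)P_m.$$
Let $Z_m=3(N+2)P_m$. For $m<k$ we get $Z_{m+1}\le24(N+2)^3P_m^3\le Z_m^3$. Hence $T\le Z_k\le(3N+6)^{3^k}$, which gives
$$L\le k\log3+\log\log(3N+6). \tag{12}$$

Suppose the regret is at most $KL/8$ in every $\mathcal E_i$ with $i\ge1$, since otherwise we are done. Averaging over the coins,
$$3\,\mathbb EN+6\le KL/2+6\le K(L/2+3).$$
Both $\log K$ and $\log(L/2+3)$ are at most $e^{L/2}$. By Jensen's inequality, the last term of (12) has mean at most $L/2+\log2$. So
$$\mathbb Ek\ge\frac{L/2-\log2}{\log3}\ge\frac L4.$$
This holds for every $i<K$, so the regret in $\mathcal E_0$ is at least $(K-1)L/4\ge KL/8$.

**The term $\sqrt Q$.** Let $V=\sum_i\sigma_i^2$, and let arm 1 have the smallest $\sigma_i$. The set $S=\{i\ge2:\sigma_i^2\ge V/(4K)\}$ satisfies $\sum_{i\in S}\sigma_i^2\ge V/4$. Put $\delta=\frac18\sqrt{V/T}$, so that $2\delta\le\sigma_i/2$ for $i\in S$.

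In the first environment, arm 1 always pays $\delta$, each arm $i\in S$ pays $\pm\sigma_i$ with equal probability, and the remaining arms pay $0$. Some $i\in S$ is played at most $4T\sigma_i^2/V$ times in expectation. The second environment biases the signs of this arm so that its mean is $2\delta$. Both environments satisfy (P), with the means as centers.

Each pull of arm $i$ contributes Kullback–Leibler divergence
$$-\tfrac12\log(1-4\delta^2/\sigma_i^2)\le4\delta^2/\sigma_i^2.$$
By the chain rule, the laws $\mathbb P,\mathbb P'$ of the two observed histories satisfy $D(\mathbb P\|\mathbb P')\le16T\delta^2/V=1/4$.

The Bretagnolle–Huber inequality [14, Theorem 14.2] states that $\mathbb P(E)+\mathbb P'(E^c)\ge\frac12e^{-D(\mathbb P\|\mathbb P')}$ for every event $E$. Take $E$ to be the event that arm 1 is played at most $T/2$ times. The two regrets then sum to at least $\frac{T\delta}4e^{-1/4}$, so one of them exceeds $\sqrt{TV}/100$.

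Finally, for rewards in $[-1,1]$ we may take $\Delta_i=2$ in Theorem 2(b), which gives the matching upper bound. $\square$
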